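# Thinnest coverings by congruent cylinders and a sharp length bound for moderately curved α-dense curves in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how short the search curve of a smooth Alienor method can be in dimension three. At the scale of the densification parameter α, such a curve looks like a family of straight lines, which need not be parallel. We prove that every covering of $\mathbb R^3$ by congruent infinite circular cylinders has density at least $2\pi/\sqrt{27}$, the density of the parallel hexagonal arrangement. The same holds in $\mathbb R^n$ for congruent copies of the product of a disc with $\mathbb R^{n-2}$. We deduce that α-dense curves $\varphi:[0,T]\to D$ in a box $D\subset\mathbb R^3$ have length at least $(2/\sqrt{27}-o(1))\operatorname{vol}(D)\,\alpha^{-2}$ as $\alpha\to0$, provided that $T\sqrt{\operatorname{Lip}(\varphi')}=o(\alpha^{-5/2})$. An explicit curve attains this constant. A lower bound on the worst-case cost of the sweep in the algorithm of Ziadi and Bencherif-Madani follows in dimension three, for all curves with a Lipschitz derivative.

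*Keywords:* Global optimization, Alienor method, α-dense curve, covering by cylinders, Dirichlet cell, lower bound.

*AMS Subject Classification 2010:* 90C26, 52C17.

## 1 Introduction

Our starting point is the global optimization problem

$$\min_{x\in D} f(x), \tag{P}$$

where $D$ is a box and $f$ is a possibly nonconvex function satisfying

$$\|\nabla f(x)\|\le L,\qquad \|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|,$$

with $L,M>0$. The Alienor technique [4, 12] replaces (P) by the minimization of $f\circ\varphi$, where the curve $\varphi:[0,T]\to D$ passes within distance α of every point of $D$. The DRQN algorithm of Ziadi and Bencherif-Madani [14] scans such curves with a one-dimensional covering method that uses derivatives. Its step-lengths are governed by

$$\mathscr M=\mathscr L_\varphi^2M+L\mathscr M_\varphi, \tag{1}$$

where $\mathscr L_\varphi$ and $\mathscr M_\varphi$ are Lipschitz constants of $\varphi$ and $\varphi'$. The curves in [14] are cosine curves. We ask how much can be gained by choosing the best possible curve.

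The usefulness of α-dense curves of minimal length was pointed out in [13]. The same question is studied for connected sets under the names of irrigation problem and maximal distance problem [3, 11]. The standard lower bound compares the volume of $D$ with that of a tube [3, Corollary 4.7]. In dimension three it gives the length $(1/\pi-o(1))\operatorname{vol}(D)\alpha^{-2}$. Parallel strands through a hexagonal lattice give $2/\sqrt{27}$ in place of $1/\pi$.

Formula (1) adds a feature to this question, because it charges for bending as well as for length. A competitive curve must be almost straight at the scale α, so its α-neighbourhood resembles a covering of space by congruent cylinders. If the cylinders are parallel, Kershner's theorem on discs [10] shows that their density is at least

$$\vartheta=\frac{2\pi}{\sqrt{27}}=1.2091\ldots$$

The difficulty is that they may be skew or may cross. For packings, A. Bezdek and W. Kuperberg [1] proved that arbitrary directions give no advantage over parallel ones; see [6, 9] for later work on non-parallel packings. Coverings of a convex body by cylinders of arbitrary cross-sections have been studied in connection with the plank problem [2]. To our knowledge, the covering counterpart of the Bezdek–Kuperberg theorem has not been proved before.

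In this paper we prove it: *every covering of $\mathbb R^3$ by congruent infinite circular cylinders has density at least $\vartheta$* (Theorem 2). It follows that $2/\sqrt{27}$ is the exact length constant in dimension three for curves with $T\sqrt{\mathscr M_\varphi}=o(\alpha^{-5/2})$ (Theorem 3). For the curves of [14], this quantity is of order $\alpha^{-2}$. The resulting lower bound on the cost of the sweep needs no such growth condition (Theorem 4).

Two ingredients come from earlier work. Slicing Dirichlet cells orthogonally to their axes is the starting point of [1]. Comparing the area of an inscribed triangle with its angle sum is the classical planar argument [5, 7]. The new ingredient is a vector field on the curved faces of the cells. Through the divergence theorem, it reduces the problem for arbitrary axes to an inequality for a single triangle.

Section 2 describes the reduced problem and the hexagonal curve. Section 3 treats the Dirichlet cells, and Section 4 the vector field. The covering theorem is proved in Section 5 and applied to curves in Section 6. We end with a comparison of constants and some open questions.

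## 2 The reduced problem and a hexagonal search curve

We first fix the notation. The symbol $\mu$ denotes Lebesgue measure, $\mu_k$ the $k$-dimensional measure, and $B(y,r)$ a closed ball, with $B_r=B(0,r)$. The closed $r$-neighbourhood of a compact set $K$ is $K_r$. Throughout, $D\subset\mathbb R^3$ is a fixed box with nonempty interior and longest side $\ell$.

**Definition 1.** *A set is α-dense in $D$ if its closed α-neighbourhood contains $D$. A curve is α-dense if its image is.*

**Definition 2.** *A family of curves $\varphi_\alpha:[0,T_\alpha]\to\mathbb R^3$ with Lipschitz derivatives is moderately curved if $T_\alpha\sqrt{\mathscr M_{\varphi_\alpha}}=o(\alpha^{-5/2})$ as $\alpha\to0$.*

This condition is invariant under linear changes of the parameter. It allows a curve to stop and turn sharply.

### 2.1 The cost of a sweep

Put $g=f\circ\varphi$. The trial points of [14, (5)] are $t_1=\sqrt{\varepsilon/\mathscr M}$ and

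$$t_{k+1}=t_k+\frac{g'(t_k)+\sqrt{g'(t_k)^2+2\mathscr M\,(g(t_k)-R_k+\varepsilon/2)}}{\mathscr M}+\sqrt{\frac{\varepsilon}{\mathscr M}},$$

where $R_k\le g(t_k)$ is the current record. They are evaluated as long as $t_k<T$.

Every step is at least $\sqrt{\varepsilon/\mathscr M}$. When $f$ is constant, every step is exactly twice this value, whatever local search is used. Hence the worst-case number $N(\varphi,\varepsilon)$ of trial points satisfies

$$\frac12\left(\frac{\sigma(\varphi)}{\sqrt\varepsilon}-1\right)\le N(\varphi,\varepsilon)\le\frac{\sigma(\varphi)}{\sqrt\varepsilon},\qquad \sigma(\varphi):=T\sqrt{\mathscr M}. \tag{2}$$

The convergence proof in [14] relies on a sweep with $\alpha\le\sqrt{\varepsilon/M}$.

### 2.2 The hexagonal curve

**Example 1.** Write $D=[0,\ell]\times Q$, where $Q$ is a rectangle, and let α be small. Take a planar hexagonal lattice of spacing $\sqrt3\,\alpha$, with rows parallel to a side of $Q$. Its covering radius is α. Keep the lattice points in the rectangle obtained by enlarging $Q$ by α on each side. Their number is

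$$P=\left(\frac2{\sqrt{27}}+o(1)\right)\frac{\mu_2(Q)}{\alpha^2}.$$

Order them row by row in alternating directions, and replace each by its nearest point in $Q$. This projection does not increase distances. The resulting points $y_1,\dots,y_P$ are therefore α-dense in $Q$, and $\|y_{k+1}-y_k\|\le\sqrt3\,\alpha$.

Traverse the segments $[0,\ell]\times\{y_k\}$ in alternating directions, joining consecutive ends by straight links. This gives an α-dense curve in $D$ of length

$$P(\ell+O(\alpha))=\left(\frac2{\sqrt{27}}+o(1)\right)\frac{\mu(D)}{\alpha^2}. \tag{3}$$

Fix $A>0$. With speed at most $1$ and acceleration at most $A$, a segment of length $\lambda$ can be traversed from rest to rest in time at most $\lambda+1/A$. If $\lambda\le1/A$, the time $2\sqrt{\lambda/A}$ suffices. The curve thus has a parametrization with

$$\mathscr L_\varphi=1,\qquad \mathscr M_\varphi=A,\qquad T\le\left(1+\frac1{A\ell}+o(1)\right)\frac{2\mu(D)}{\sqrt{27}\,\alpha^2}. \tag{4}$$

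In particular, this family is moderately curved.

## 3 The Dirichlet cells and their properties

In Sections 3–5 we work in $\mathbb R^n$, $n\ge3$. An *axis* is an affine subspace of dimension $n-2$. A *cylinder of radius α* is the closed α-neighbourhood of an axis.

Let $A_1,\dots,A_m$ be axes. Put

$$d_i(x)=\operatorname{dist}(x,A_i),\qquad d=\min_i d_i,\qquad \Omega=\{d>0\}.$$

On $\Omega$, the gradient $e_i=\nabla d_i$ is a unit vector, and

$$\nabla^2d_i=\frac{a_ia_i^T}{d_i}, \tag{5}$$

where $a_i$ is a unit vector orthogonal to both $A_i$ and $e_i$.

**Definition 3.** *The axes are generic if they are distinct and have the following property: whenever $x\in\Omega$ and the numbers $d_i(x)$, $i\in I$, are equal, the vectors $e_i(x)$, $i\in I$, are affinely independent.*

**Lemma 1.** *The translated axes $A_i+v_i$ are generic for almost every $(v_1,\dots,v_m)$.*

*Proof.* They are distinct for almost every $v$. Fix distinct indices $i_0,\dots,i_k$. On the open set of pairs $(x,v)$ with $x$ outside all translated axes, consider the map with components

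$$d_{i_j}(x-v_{i_j})-d_{i_0}(x-v_{i_0}),\qquad j=1,\dots,k.$$

Only the $j$th component depends on $v_{i_j}$, and its gradient in that variable is nonzero. Hence the map is a submersion. By the parametric transversality theorem [8], for almost every fixed $v$, zero is a regular value of the resulting map of $x$. This is the required affine independence. There are finitely many choices of indices. □

Assume from now on that the axes are generic. The *Dirichlet cell* of $A_i$ is $V_i=\{d_i=d\}$, and the *faces* are

$$F_{ij}=\{x\in\Omega:\ d_i(x)=d_j(x)=d(x)\},\qquad i\ne j.$$

Near a point of $F_{ij}$, the differences $d_k-d_i$ for the other nearest axes $A_k$ form part of a coordinate system. Thus $F_{ij}$ is a smooth hypersurface with corners, closed in $\Omega$. Up to a $\mu_{n-2}$-null set, its boundary consists of points with exactly three nearest axes. We call them *edge points*. Each lies on the boundary of exactly three faces.

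On $F_{ij}$, define

$$s=\frac{\|e_i-e_j\|}2>0,\qquad \nu=\frac{e_i-e_j}{2s},\qquad \tau=\frac{e_i+e_j}2,\qquad z=\|\tau\|^2=1-s^2.$$

The vector $\nu$ is a unit normal to the face, $\tau$ is tangent to it, and

$$e_i=\tau+s\nu,\qquad e_j=\tau-s\nu. \tag{6}$$

Let $p\in A_i$, and let $e$ be a unit vector orthogonal to $A_i$. Each function $r\mapsto d_j(p+re)-r$ is nonincreasing. Hence the $r\ge0$ with $p+re\in V_i$ form a closed interval starting at $0$. Denote its other end by $r_i(p,e)\in[0,\infty]$.

**Lemma 2.** *For every Borel function $G\ge0$,*

$$\sum_{i<j}\int_{F_{ij}}G\,\frac sd\,d\mu_{n-1}=\frac12\sum_i\iint_{0<r_i<\infty}G\big(p+r_i(p,e)e\big)\,dp\,de, \tag{7}$$

*where $dp$ is the measure $\mu_{n-2}$ on $A_i$ and $de$ is arc length on the unit normal circle.*

*Proof.* If $0<r_i(p,e)<\infty$, then $p+r_ie$ has a second nearest axis, so it lies on some $F_{ij}$. Conversely, let $p+re\in F_{ij}$. There the derivative of $d_j(p+re)-r$ equals $e_j^Te_i-1<0$, so $r=r_i(p,e)$.

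Thus, in cylindrical coordinates about $A_i$, the set $\bigcup_{j\ne i}F_{ij}$ is the graph of $r_i$ over $\{0<r_i<\infty\}$. Its area element is

$$\frac{r_i\,dp\,de}{|\nu^Te_i|}=\frac ds\,dp\,de.$$

Different faces overlap in null sets, and summing over $i$ counts each face twice. □

## 4 The auxiliary vector field

Formula (7) suggests that the integral of $s/d$ over the faces measures $\pi$ times the size of the axes, while the integral of $sd$ measures the volume of the cells. We therefore look for a tangent field whose divergence is at most $(s/d)(1-\vartheta d^2)$ and whose total outward flux at each edge point is nonnegative.

### 4.1 Description of the field

For $0\le z<1$, put

$$h(z)=\frac{\arcsin\sqrt z}{\sqrt{z(1-z)}}=\sum_{k\ge0}\frac{(2k)!!}{(2k+1)!!}\,z^k=1+z\Phi(z).$$

Differentiating $\sqrt{z(1-z)}\,h(z)$ gives

$$2z(1-z)h'(z)+(1-2z)h(z)=1. \tag{8}$$

The series shows that $\Phi$ is increasing and convex. Moreover, $\Phi(0)=2/3$ and $\Phi(1/2)=\pi-2<\vartheta<4/3$. Consequently

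$$\Phi(z)<\vartheta\quad\text{and}\quad\Phi(z)\le\tfrac23(1+2z)\qquad\text{for }0\le z\le\tfrac12. \tag{9}$$

For $q>0$, define

$$\omega_0(z,q)=h(z)-q,\qquad \omega_1(z,q)=1-\frac q{1+2z},\qquad \omega=\min\{\omega_0,\omega_1\}.$$

The function $\omega$ increases with $z$ and decreases with $q$. For $q\le\vartheta$ it satisfies $1-\vartheta\le\omega\le1$. Also,

$$\omega_1-\omega_0=z\left(\frac{2q}{1+2z}-\Phi(z)\right). \tag{10}$$

On each face we use the locally Lipschitz tangent field

$$Y=s\,\omega(z,q)\,\tau,\qquad q=\vartheta d^2.$$

Where $d\le1$, it satisfies

$$\|Y\|\le s\le s/d. \tag{11}$$

**Remark 1.** *For parallel axes, the branch $\omega_0$ alone reproduces the planar comparison of areas and angles. It can violate the divergence bound when two skew axes pass close to each other. The branch $\omega_1$ corrects this.*

### 4.2 The estimate on the faces

**Lemma 3.** *At almost every point of a face where $d\le1$, the tangential divergence of $Y$ satisfies*

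$$\operatorname{div}Y\le\frac sd\,(1-\vartheta d^2).$$

*Proof.* On $F_{ij}$, put

$$b=\tfrac12\big((a_i^T\nu)^2+(a_j^T\nu)^2\big).$$

The vectors $a_i,e_i$ are orthonormal and $e_i^T\nu=s$, so $(a_i^T\nu)^2\le1-s^2$. The same holds for $j$. Therefore $0\le b\le z$.

By (5), the Jacobian of $\tau$ at a point of the face is $(a_ia_i^T+a_ja_j^T)/(2d)$. By (6), $a_i^T\tau=-s\,a_i^T\nu$ and $a_j^T\tau=s\,a_j^T\nu$. Write $\partial_\tau$ for the derivative along the vector $\tau$. Since $\partial_\tau d=e_i^T\tau=z$, we obtain

$$\operatorname{div}\tau=\frac{1-b}d,\qquad \partial_\tau z=\frac{2(1-z)b}d,\qquad \partial_\tau s=-\frac{sb}d,\qquad \partial_\tau q=\frac{2zq}d.$$

For $k=0,1$, it follows that $\operatorname{div}(s\omega_k\tau)=(s/d)E_k(b)$, where

$$E_k(b)=\omega_k+2zq\,\frac{\partial\omega_k}{\partial q}-2b\left(\omega_k-(1-z)\frac{\partial\omega_k}{\partial z}\right).$$

Almost everywhere, the derivative of a minimum of two smooth functions equals that of any branch attaining the minimum. So it suffices to prove $E_k(b)\le1-q$ in the following two cases.

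- *First case: $\omega_0\le\omega_1$ and $k=0$.* Equation (8) gives $E_0(z)=1-q$. By (10), $z\Phi(z)\le2zq$, and so
$$E_0(0)=1-q+z\Phi(z)-2zq\le1-q.$$
Since $E_0$ is affine in $b$, the bound holds on $[0,z]$.

- *Second case: $\omega_1<\omega_0$ and $k=1$.* Direct calculation gives
$$E_1(b)=1-q-2b\left(1-\frac{3q}{(1+2z)^2}\right).$$
It remains to show that $3q\le(1+2z)^2$. If $z\ge1/2$, this follows from $3q\le3\vartheta<4$. If $z<1/2$, then (10) and (9) give
$$\frac{2q}{1+2z}<\Phi(z)\le\tfrac23(1+2z),$$
which is the required inequality. □

### 4.3 The estimate on the edges

**Lemma 4.** *At an edge point where $d\le1$, the sum of the outward fluxes of $Y$ from the three adjacent faces is nonnegative.*

*Proof.* The three vectors $e_i,e_j,e_k$ are the vertices of a nondegenerate triangle. Its circumcentre $o$ is the orthogonal projection of the origin on its plane, and its circumradius $\rho$ lies in $(0,1]$.

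Let $\mathbf n$ be the outward unit conormal of $F_{ij}$. It is normal to the edge, hence parallel to the plane of the triangle. It is tangent to the face, hence orthogonal to $e_i-e_j$. Since the face is defined locally by $d_i=d_j\le d_k$, we also have $(e_i-e_k)^T\mathbf n>0$. Thus $\mathbf n$ is the outer normal of the triangle along the side $e_ie_j$.

The midpoint of this side is $\tau$. If $\beta$ is the opposite angle, then

$$s=\rho\sin\beta,\qquad \tau^T\mathbf n=(\tau-o)^T\mathbf n=\rho\cos\beta.$$

These formulas also hold when $\beta$ is obtuse.

Let $\beta_1\le\beta_2\le\beta_3$ be the angles of the triangle. The total flux is $\rho^2S$, where

$$S=\sum_{k=1}^3w_k\sin\beta_k\cos\beta_k,\qquad w_k=\omega(1-\rho^2\sin^2\beta_k,\ q).$$

By the law of sines, $\sin\beta_1\le\sin\beta_2\le\sin\beta_3$. The monotonicity of $\omega$ therefore gives

$$w_1\ge w_2\ge w_3\ge1-\vartheta,\qquad w_k\ge\omega(\cos^2\beta_k,\vartheta). \tag{12}$$

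By (9) and (10), $\omega(z,\vartheta)=h(z)-\vartheta$ for $z\le1/2$. Hence

$$w_k\sin\beta_k\cos\beta_k\ge\frac\pi2-\beta_k-\vartheta\sin\beta_k\cos\beta_k\qquad\text{if }\frac\pi4\le\beta_k\le\frac\pi2, \tag{13}$$

and

$$w_k\ge\omega(\tfrac12,\vartheta)=\frac\pi2-\vartheta>\sqrt2\,(\vartheta-1)\qquad\text{if }\beta_k\le\frac\pi4. \tag{14}$$

For the last inequality, note that $\pi/2-\vartheta>0.36$ and $\sqrt2\,(\vartheta-1)<0.30$.

If the triangle is not obtuse, then $\pi/4\le\beta_2\le\beta_3\le\pi/2$. By (13), the last two terms of $S$ then add up to at least

$$\beta_1-\vartheta\sin\beta_1\cos(\beta_3-\beta_2)\ge\beta_1-\vartheta\sin\beta_1. \tag{15}$$

There are three cases.

- *First case: $\beta_3\le\pi/2$ and $\beta_1\ge\pi/4$.* The maximum of $\sin\beta\,(1+\cos\beta)$ is $\sqrt{27}/4$. So (13) and (15) give
$$S\ge\frac\pi2-\vartheta\sin\beta_1(1+\cos\beta_1)\ge\frac\pi2-\vartheta\,\frac{\sqrt{27}}4=0.$$

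- *Second case: $\beta_3\le\pi/2$ and $\beta_1<\pi/4$.* By (14), $w_1\cos\beta_1>\vartheta-1$. Together with (15), this gives $S\ge\beta_1-\sin\beta_1\ge0$.

- *Third case: $\beta_3>\pi/2$.* Since $\cos\beta_3<0$ and $w_3\le w_2$, replacing $w_3$ by $w_2$ does not increase $S$. Thus
$$S\ge\sin\beta_1\big(w_1\cos\beta_1+w_2\cos(\beta_3-\beta_2)\big).$$
Here $\beta_1<\beta_3-\beta_2<\pi-\beta_1$, so $|\cos(\beta_3-\beta_2)|\le\cos\beta_1$. Also $\beta_1<\pi/4$, so (12) and (14) give $w_1\ge|w_2|$. Hence $S\ge0$. □

## 5 The thinnest covering by cylinders

We first prove a finite form of the result. The axes need no longer be generic.

**Theorem 1.** *Let $K\subset\mathbb R^n$ be nonempty and compact, and let $\alpha,H>0$. If the cylinders of radius α with axes $A_1,\dots,A_m$ cover $K_{(H+1)\alpha}$, then*

$$\pi\alpha^2\sum_{i=1}^m\mu_{n-2}\big(A_i\cap K_{(H+2)\alpha}\big)\ \ge\ \frac H{H+1}\,\vartheta\,\mu(K). \tag{16}$$

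*Proof.* Part (A) treats generic axes, and part (B) removes this assumption.

**(A)** By scaling, assume $\alpha=1$. Put

$$\chi(x)=\min\{H,\ (H+1-\operatorname{dist}(x,K))_+\}.$$

This function is $1$-Lipschitz and equals $H$ on $K_1$. It is supported in $K_{H+1}$, where $d\le1$. Let $\int_{\mathcal F}$ denote the sum over $i<j$ of the integrals over $F_{ij}\cap K_{H+1}$.

If $p+r_i(p,e)e\in K_{H+1}$, then $r_i\le1$, and hence $p\in K_{H+2}$. Lemma 2 therefore gives

$$\int_{\mathcal F}\frac sd\le\pi\sum_i\mu_{n-2}(A_i\cap K_{H+2})<\infty. \tag{17}$$

Next, let $p+re\in K\cap V_i$ with $r>0$. Then $r\le1$. We also have $r_i(p,e)\le1$, since otherwise the same ray would contain a point of $K_1$ with $d>1$. Thus $p+r_ie$ lies in $K_1$, where $\chi=H$. The cells cover $K$, so cylindrical coordinates and Lemma 2 give

$$H\mu(K)\le\sum_i\iint_{0<r_i<\infty}\chi(p+r_ie)\,\frac{r_i^2}2\,dp\,de=\int_{\mathcal F}\chi\,s\,d. \tag{18}$$

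For $\delta>0$, put $\zeta_\delta=\min\{1,(d/\delta-1)_+\}$. On each face, $\zeta_\delta\chi Y$ is a Lipschitz tangent field with compact support. Apply the divergence theorem on every face and add the results. By Lemma 4,

$$0\le\int_{\mathcal F}\operatorname{div}(\zeta_\delta\chi Y).$$

Expanding the divergence and using Lemma 3 and (11), we find

$$0\le\int_{\mathcal F}\zeta_\delta\chi\,\frac sd(1-\vartheta d^2)+\int_{\mathcal F}\frac sd+2H\int_{\mathcal F}\mathbf 1_{\{d\le2\delta\}}\,\frac sd.$$

The last term comes from $\nabla\zeta_\delta$, because $s/\delta\le2s/d$ where $d\le2\delta$. By (17) and dominated convergence, it tends to zero with $\delta$. Since $\chi\le H$, the limit $\delta\to0$ yields

$$\vartheta\int_{\mathcal F}\chi\,s\,d\le(H+1)\int_{\mathcal F}\frac sd.$$

Together with (17) and (18), this proves (16) for generic axes.

**(B)** Let $\delta>0$ be small. By Lemma 1, translations of length at most $\delta$ make the axes generic. Put $\alpha'=\alpha+\delta$, and define $H'>0$ by $(H'+1)\alpha'=(H+1)\alpha$. The cylinders of radius $\alpha'$ about the translated axes cover $K_{(H'+1)\alpha'}$. Applying (A) and translating the axes back, we obtain

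$$\pi\alpha'^2\sum_i\mu_{n-2}\big(A_i\cap K_{(H+2)\alpha+2\delta}\big)\ge\frac{H'}{H'+1}\,\vartheta\,\mu(K).$$

As $\delta\to0$, these compact neighbourhoods decrease to $K_{(H+2)\alpha}$, and (16) follows. □

**Theorem 2.** *Let $n\ge3$, and let the cylinders $C_i$, of equal radii and arbitrary directions, cover $\mathbb R^n$. Then*

$$\liminf_{R\to\infty}\frac{\sum_i\mu(C_i\cap B_R)}{\mu(B_R)}\ge\frac{2\pi}{\sqrt{27}}.$$

*Equality holds for the parallel cylinders over the hexagonal covering of the plane.*

*Proof.* Assume that the radius is $1$. Fix $H>0$ and put $K=B_{R-H-3}$, with $R$ large.

Each cylinder that meets $K_{H+1}=B_{R-2}$ contains a unit ball lying in $B_R$. If there are infinitely many such cylinders, the sum is infinite. Otherwise Theorem 1 applies to them, and

$$\sum_i\mu(C_i\cap B_R)\ge\pi\sum_i\mu_{n-2}(A_i\cap B_{R-1})\ge\frac H{H+1}\,\vartheta\,\mu(B_{R-H-3}).$$

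Divide by $\mu(B_R)$, let $R\to\infty$, and then let $H\to\infty$.

In the hexagonal covering, each unit disc corresponds to a hexagon of area $\sqrt{27}/2$. This gives equality. □

## 6 Optimality of the hexagonal curve

We return to dimension three and pass from lines to segments, and then to curves. Write $D^{-r}=\{y:B(y,r)\subset D\}$.

**Lemma 5.** *Suppose that the union of $m$ segments of total length $\Lambda$ is α-dense in $D$. Then, for every $H>6$,*

$$\Lambda+4H^2\alpha m\ge\left(1-\frac6H\right)\frac2{\sqrt{27}}\,\frac{\mu(D^{-H^2\alpha})}{\alpha^2}.$$

*Proof.* By scaling, assume $\alpha=1$. Prolong each segment by $2H^2$ at both ends, choosing any direction if the segment is a point. The new segments $J_1,\dots,J_m$ have total length $\Lambda+4H^2m$.

Take $y\in D^{-H^2}$ and $K=B(y,H^2-H-2)$. Consider the original segments that meet $K_{H+2}=B(y,H^2)$. The unit cylinders about their lines cover $K_{H+1}$. The part of each such line in $B(y,H^2)$ is contained in the corresponding $J_k$. By Theorem 1,

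$$\sum_k\mu_1\big(J_k\cap B(y,H^2)\big)\ge\frac H{H+1}\,\frac2{\sqrt{27}}\,\mu(B_{H^2-H-2}).$$

Integrate over $y\in D^{-H^2}$. By Fubini's theorem, the integral of the left side is at most $(\Lambda+4H^2m)\,\mu(B_{H^2})$. The result follows from

$$\frac H{H+1}\left(\frac{H^2-H-2}{H^2}\right)^3=\frac{(H-2)^3(H+1)^2}{H^5}\ge1-\frac6H.\qquad\square$$

**Remark 2.** *Lemma 5 also applies to bounded cylinders. Consider a covering of $\mathbb R^3$ by congruent circular cylinders of radius $1$ and height $\lambda>216$. Taking $H=\lambda^{1/3}$ and arbitrarily large cubes $D$ shows that its density is at least $\vartheta(1-6/H)/(1+4/H)\ge\vartheta(1-10\lambda^{-1/3})$. Stacking the cylinders in parallel columns gives density $\vartheta$. Their least covering density thus tends to $\vartheta$ as $\lambda\to\infty$.*

**Theorem 3.** *Every moderately curved family of α-dense curves in the box $D\subset\mathbb R^3$ satisfies*

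$$\liminf_{\alpha\to0}\ \alpha^2\operatorname{length}(\varphi_\alpha)\ge\frac2{\sqrt{27}}\,\mu(D).$$

*The curves of Example 1 attain this bound.*

*Proof.* Fix $\eta>0$ and $H>6$. Divide $[0,T_\alpha]$ into

$$m=1+\left\lfloor T_\alpha\sqrt{\frac{\mathscr M_{\varphi_\alpha}}{8\eta\alpha}}\right\rfloor$$

equal intervals. By Definition 2, $m=o(\alpha^{-3})$.

The piecewise linear interpolant of $\varphi_\alpha$ differs from $\varphi_\alpha$ by at most $\mathscr M_{\varphi_\alpha}(T_\alpha/m)^2/8\le\eta\alpha$. It is therefore $(1+\eta)\alpha$-dense in $D$, and it is no longer than $\varphi_\alpha$. Lemma 5 gives

$$\alpha^2\operatorname{length}(\varphi_\alpha)+4H^2(1+\eta)\alpha^3m\ge\frac{1-6/H}{(1+\eta)^2}\,\frac2{\sqrt{27}}\,\mu\big(D^{-H^2(1+\eta)\alpha}\big).$$

Let $\alpha\to0$, and then let $\eta\to0$ and $H\to\infty$. The last assertion follows from (3) and (4). □

The next theorem concerns the cost of the sweep. It does not assume that the curves are moderately curved.

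**Theorem 4.** *Fix the box $D\subset\mathbb R^3$ and the constants $L,M>0$. Let $\sigma^*(\alpha)$ be the infimum of $\sigma(\varphi)$ over all α-dense curves in $D$ with a Lipschitz derivative. Put*

$$c=\frac{2\sqrt M\,\mu(D)}{\sqrt{27}},\qquad \gamma=\sqrt{\frac L{M\ell}}.$$

*Then*

$$c\le\liminf_{\alpha\to0}\alpha^2\sigma^*(\alpha)\le\limsup_{\alpha\to0}\alpha^2\sigma^*(\alpha)\le(1+\gamma)^{3/2}c. \tag{19}$$

*In particular, as $\varepsilon\to0$, every such curve with $\alpha\le\sqrt{\varepsilon/M}$ satisfies*

$$N(\varphi,\varepsilon)\ge\left(\frac1{\sqrt{27}}-o(1)\right)\mu(D)\left(\frac M\varepsilon\right)^{3/2}.$$

*Proof.* For the lower bound, it suffices to consider a sequence $\alpha\to0$ and α-dense curves for which $\alpha^2\sigma(\varphi_\alpha)$ stays bounded. By (1),

$$T_\alpha\sqrt{\mathscr M_{\varphi_\alpha}}\le\frac{\sigma(\varphi_\alpha)}{\sqrt L}=O(\alpha^{-2}),$$

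so these curves are moderately curved. Again by (1),

$$\sigma(\varphi_\alpha)\ge\sqrt M\,T_\alpha\mathscr L_{\varphi_\alpha}\ge\sqrt M\operatorname{length}(\varphi_\alpha).$$

Theorem 3, applied along the sequence, gives the first inequality of (19).

For the upper bound, take $A=\sqrt{M/(L\ell)}$ in (4). Then $1/(A\ell)=\gamma$ and $\mathscr M=M(1+\gamma)$, which gives the factor $(1+\gamma)^{3/2}$.

Finally, a curve with $\alpha\le\sqrt{\varepsilon/M}$ is $\sqrt{\varepsilon/M}$-dense. The last assertion thus follows from (2) and (19). □

**Remark 3.** *The factor $(1+\gamma)^{3/2}$ comes from turning around at the walls of the box. It tends to $1$ when $\ell$ is large compared with $L/M$. For fixed $\gamma$, we do not determine the exact constant in (19).*

## 7 Comparison of search curves

Take $D=[0,1]^3$. The cosine curve of [14, Example 1] has frequencies $1$, $\alpha/\pi$ and $\alpha^2/\pi^2$, and $T=\pi^3\alpha^{-2}$. Its speed is $|\sin t|/2+O(\alpha)$, so its length is $(\pi^2+o(1))\alpha^{-2}$. Its acceleration is bounded, so the family is moderately curved.

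Table 1 lists the coefficients of $\alpha^{-2}$. For the cosine curve, α is the density guaranteed in [14], which need not be its exact covering radius.

**Table 1:** Asymptotic length constants in the unit cube.

| Curve or bound | Constant | Value |
|---|---|---|
| Cosine curve with the parameters of [14] | $\pi^2$ | 9.870 |
| Parallel strands through a square lattice | $1/2$ | 0.500 |
| Hexagonal curve (Example 1) | $2/\sqrt{27}$ | **0.385** |
| Lower bound for moderately curved families (Theorem 3) | $2/\sqrt{27}$ | **0.385** |
| Tube-volume lower bound for all curves [3] | $1/\pi$ | 0.318 |

At the same guaranteed density, the curve of [14] can therefore be shortened asymptotically by the factor $\pi^2\sqrt{27}/2\approx25.6$. No moderately curved family achieves a larger factor.

## 8 Conclusions and future research

Congruent circular cylinders cannot cover space more thinly by being skew or by crossing one another. In dimension three, this fixes the least asymptotic length of a moderately curved α-dense curve. Since the smooth reduction charges for bending, it also bounds from below the worst-case cost of the DRQN sweep along any α-dense curve with a Lipschitz derivative.

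Two questions are not settled here. The first is whether the constant $2/\sqrt{27}$ remains valid for arbitrary rectifiable curves, which may bend at the scale α along their whole length. The second concerns curves in dimension $n\ge4$. Theorem 2 treats axes of codimension two in every dimension, whereas curves would require the corresponding result for axes of dimension one.
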